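# Fixed Perturbations for the Hard Case of Sparse Spherical Constrained Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard case of the trust region subproblem can be removed by perturbing the linear term along a lowest eigenvector. We ask how many perturbations are needed if they must be listed in advance, from the sparsity graph of the matrix alone. The answer is exactly the treedepth of the graph plus one. We characterize all successful lists. For each of them we prove that perturbations of size $\alpha$ leave the dual solution at a worst-case distance of exact order $\alpha^{(D+1)/2}$ from singularity, where $D$ is the number of rounds of an explicit elimination process. This determines the trade-off between the length of a list and its conditioning. A list tuned to a known bound on the matrix can be shorter, but not shorter than the square root of the treedepth, and this bound is sharp up to a factor $\sqrt2$. For tridiagonal matrices the two counts are $\lceil\log_2(n+1)\rceil+1$ and $\Theta(\log n/\log\log n)$.

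**Keywords:** trust region subproblem; hard case; canonical dual problem; perturbation method; treedepth

**AMS Subject Classification:** 90C20; 90C26; 05C50

## 1. Introduction

Let $Q\in\mathbb R^{n\times n}$ be symmetric, $f\in\mathbb R^n$ and $r>0$. The subject of this paper is the trust region subproblem
$$
(\mathcal P)\qquad \min\ P(x)=x^TQx-2f^Tx\quad\text{s.t.}\quad \|x\|\le r .
$$
The radius is fixed throughout, and an instance is denoted by $(Q,f)$. In finite element and trust region computations one meets many instances whose matrices share a pattern of zeros. For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal M(G)$ be the space of symmetric matrices with $Q_{ij}=0$ whenever $i\ne j$ are nonadjacent. All other entries are arbitrary and may vanish.

A feasible $\bar x$ solves $(\mathcal P)$ if and only if there is a multiplier $\bar\sigma\ge0$, which is unique, such that [2]
$$
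(Q+\bar\sigma I)\bar x=f,\qquad Q+\bar\sigma I\succeq0,\qquad \bar\sigma(\|\bar x\|-r)=0. \tag{1}
$$
The instance is *hard* if $Q+\bar\sigma I$ is singular.

Chen and Gao [1] treat a hard instance by replacing $f$ with $f+p$, where $p$ is a small multiple of a lowest eigenvector of $Q$. Solving the perturbed problem loses at most $4r\|p\|$ in objective value. Their perturbation has to be computed again for every matrix. Carmon and Duchi [3] draw $p$ at random instead, which succeeds with high probability on each given instance. For dense matrices, deterministic methods are known to need a number of matrix-vector products that grows linearly with $n$ (see [3, 4]). Sparsity is exploited in the theory of zero forcing [5, 6], which finds coordinates on which a nonzero eigenvector cannot vanish. That theory uses coordinate vectors and requires the entries on the edges to be nonzero.

Call a list $L=(p_0,\dots,p_k)$ *universal* for $G$ if, for every $Q\in\mathcal M(G)$ and every $f$, at least one of the instances $(Q,f+p_j)$ is not hard. **How short can a universal list be, and how far from the hard case does it take the problem?** We have not found these questions in the literature.

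Section 2 introduces a measure of the distance from the hard case. Section 3 characterizes universal lists and shows that the shortest have $\operatorname{td}(G)+1$ members, where $\operatorname{td}$ is the treedepth. Section 4 finds the exact conditioning exponent of every universal list. Section 5 treats lists that may depend on a bound for $\|Q\|$. Examples and concluding remarks follow.

## 2. Canonical dual problem

Let $\lambda_1$ be the least eigenvalue of $Q$. Where $Q+\sigma I\succ0$, the canonical dual function of [1] is
$$
P^d(\sigma)=-f^T(Q+\sigma I)^{-1}f-r^2\sigma .
$$
We define the *margin* of an instance by
$$
\mu(Q,f)=\lambda_1+\bar\sigma\ \ge 0 .
$$
It vanishes exactly in the hard case, and $\mu(tQ,tf)=t\mu(Q,f)$ for $t>0$. If $\|Q\|\le1$, the condition number of $Q+\bar\sigma I$ is at most $1+2/\mu$. This condition number governs the linear rate of Krylov methods for $(\mathcal P)$ [3, Theorem 1].

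**Lemma 2.1.** *Put $M=Q-\lambda_1I$.*

*(a) If $\delta>0$ and $\delta\ge\lambda_1$, then $\|(M+\delta I)^{-1}f\|\le r$ if and only if $\delta\ge\mu(Q,f)$.*

*(b) The instance is hard if and only if $\lambda_1\le0$ and $f=Mz$ for some $z$ with $\|z\|\le r$.*

*Proof.* By (1), $(M+\delta I)^{-1}f=(M+\delta I)^{-1}(M+\mu I)\bar x$. If $\delta\ge\mu$, this vector has norm at most $\|\bar x\|\le r$. If $\delta<\mu$, then $\bar\sigma>0$, so $\|\bar x\|=r$ and the norm exceeds $r$. This proves (a).

In (b), necessity follows from (1) with $z=\bar x$. For sufficiency, (a) gives $\mu\le\delta$ for every $\delta>0$. ∎

A vertex set is called *connected* if it is nonempty and induces a connected subgraph. We write $x_S$ for the restriction of $x$ to $S$, extended by zeros when needed, and $\mathbf 1_S$ for the indicator vector of $S$.

For $0<\theta\le1$, a nonzero vector $u$ is *$\theta$-connected* if there is a vertex $o$ to which every $i\in\operatorname{supp}u$ is joined by a path whose vertices $j$ all satisfy $|u_j|\ge\theta|u_i|$. Every vector with connected support is $\theta$-connected for some $\theta$.

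All our bad instances come from the next proposition. Its proof uses the path method for spectral gaps [10].

**Proposition 2.2 (Prescribed Eigenvector).** *Let $u$ be a $\theta$-connected unit vector. There is $Q\in\mathcal M(G)$ with $\|Q\|=1$, whose lowest eigenspace is spanned by $u$, such that*
$$
\mu(Q,g)\le \frac{2|u^Tg|}{r}\qquad\text{whenever}\qquad \|g\|\le\frac{r\theta^2}{4n^3}. \tag{2}
$$

*Proof.* Let $S=\operatorname{supp}u$ and define $A\in\mathcal M(G)$ by
$$
x^TAx=\sum_{ij\in E(G[S])}\varepsilon_{ij}^2+\sum_{i\notin S}x_i^2,\qquad 
\varepsilon_{ij}=\frac{|u_jx_i-u_ix_j|}{\sqrt{u_i^2+u_j^2}} .
$$
Then $Au=0$. Also $0\preceq A\preceq nI$, because $\varepsilon_{ij}^2\le x_i^2+x_j^2$.

Put $t=x_o/u_o$. On an edge $ab$ of the path from $i\in S$ to $o$,
$$
\Big|\frac{x_a}{u_a}-\frac{x_b}{u_b}\Big|=\varepsilon_{ab}\sqrt{u_a^{-2}+u_b^{-2}}\le\frac{\sqrt2\,\varepsilon_{ab}}{\theta|u_i|}.
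$$
Summing along the path and applying the Cauchy–Schwarz inequality gives $(x_i-tu_i)^2\le2n\theta^{-2}\sum_{ab}\varepsilon_{ab}^2$. Hence $\|x-tu\|^2\le2n^2\theta^{-2}x^TAx$.

Thus $M=A/n$ satisfies $x^TMx\ge\gamma\|x\|^2$ for $x\perp u$, where $\gamma=\theta^2/(2n^3)$. Take $Q=M-I$. If $\|g\|\le\gamma r/2$ and $\delta>2|u^Tg|/r$, then
$$
\|(M+\delta I)^{-1}g\|\le\frac{|u^Tg|}{\delta}+\frac{\|g\|}{\gamma}\le r,
$$
and Lemma 2.1(a) gives (2). ∎

## 3. Existence condition

A *dissection* of $G$ proceeds in rounds, as in nested dissection [8]. In the first round the *current sets* are the components of $G$. From each current set $S$ a nonempty subset $X(S)$ is deleted, and the components of $G[S\setminus X(S)]$ become current in the next round. The process ends when no vertex remains. Its *cost* is the largest value of $\sum_l|X(S_l)|$ over chains $S_1\supset S_2\supset\cdots$ of sets current in successive rounds.

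Let $\operatorname{td}_d(G)$ be the least cost of a dissection with at most $d$ rounds. The number of rounds plays the role of the topological height in [9]. With no limit on the rounds, the least cost is the *treedepth* $\operatorname{td}(G)$. Equivalently, $\operatorname{td}(G)$ is the least height, counted in vertices, of a rooted forest on the vertices of $G$ in which every edge of $G$ joins a vertex to one of its ancestors [7].

To a list $L=(p_0,\dots,p_k)$ we attach the matrix
$$
V=[\,p_1-p_0,\ \dots,\ p_k-p_0\,]\in\mathbb R^{n\times k}.
$$
A vertex $i\in S$ is *pinned in $S$* if $u_i=0$ for every $u\in\ker V^T$ supported in $S$. Let $\pi(S)$ be the set of these vertices. A real vector space is not a finite union of proper subspaces, so
$$
\text{some }w\in\ker V^T\text{ has support exactly }S\setminus\pi(S). \tag{3}
$$

*Peeling* is the attempt to dissect $G$ with $X(S)=\pi(S)$. The *depth* $D$ of the list is the number of rounds of peeling. We set $D=\infty$ if some current set has no pinned vertex. The depth can be found by rank computations.

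**Theorem 3.1 (Existence Condition).** *The following statements are equivalent.*

1. *The list $L$ is universal.*
2. *No vector of $\ker V^T$ has connected support.*
3. *The depth of $L$ is finite.*

*Proof.* We first recall a standard fact (compare [11]): the kernel of a singular positive semidefinite $M\in\mathcal M(G)$ contains a vector with connected support. Indeed, let $Mx=0$ with $x\ne0$, and let $C$ run over the components of $\operatorname{supp}x$. Then $0=\sum_Cx_C^TMx_C$, so every $Mx_C$ vanishes.

Suppose that all the instances $(Q,f+p_j)$ are hard. By Lemma 2.1(b), the columns of $V$ lie in the range of $M=Q-\lambda_1I$. Hence $\ker M\subseteq\ker V^T$, and statement 2 fails.

Conversely, let a unit vector $u\in\ker V^T$ have connected support, and take $Q$ from Proposition 2.2. For small $\alpha>0$, all the instances $(Q,\alpha(p_j-p_0))$ are hard. By homogeneity, $L$ fails on $(Q/\alpha,-p_0)$. Thus statements 1 and 2 are equivalent.

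If peeling reaches a set $S$ with $\pi(S)=\emptyset$, then (3) contradicts statement 2. Conversely, let $u\in\ker V^T$ have connected support $T$. Whenever $T$ lies in a current set $S$, it misses $\pi(S)$ and therefore lies in one component of $S\setminus\pi(S)$. So peeling never deletes $T$, and $D=\infty$. ∎

In particular, a universal list stays universal when it is multiplied by any $\alpha>0$.

The construction in the second half of the next proof is the centered colouring of Nešetřil and Ossona de Mendez [7]. The first half shows that arbitrary real vectors do no better than colourings.

**Proposition 3.2.** *A list of $k+1$ vectors with depth at most $d$ exists if and only if $k\ge\operatorname{td}_d(G)$.*

*Proof.* Let $\rho(S)$ be the rank of the rows of $V$ indexed by $S$. The sets $S$ and $S\setminus\pi(S)$ support the same vectors of $\ker V^T$, so
$$
\rho(S\setminus\pi(S))=\rho(S)-|\pi(S)|.
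$$
Along any chain of the peeling, at most $\operatorname{rank}V\le k$ vertices are therefore deleted. This proves necessity.

For sufficiency, take a dissection of cost at most $k$ with at most $d$ rounds. For each chain $S_1\supset\dots\supset S_l$, put $m=\sum_{j<l}|X(S_j)|$ and give the vertices of $X(S_l)$ the distinct labels $m+1,\dots,m+|X(S_l)|$. Let $p_0=0$, and let $p_j$ be the indicator vector of label $j$. A vertex is then pinned in a set exactly when its label occurs only once in that set.

We claim that a set $T$ current in round $l$ of the peeling lies in a set current in some round $\ge l$ of the dissection. This is clear for $l=1$. Assume it for $T$, and let $S$ be the smallest current set of the dissection that contains $T$. Since $T$ is connected, it meets $X(S)$. The labels of $X(S)$ occur only once in $S$, so $\emptyset\ne T\cap X(S)\subseteq\pi(T)$. Each component of $T\setminus\pi(T)$ thus lies in a component of $S\setminus X(S)$. This proves the claim and shows that peeling ends within $d$ rounds. ∎

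**Theorem 3.3 (Number of Perturbations).** *The shortest universal list for $G$ has exactly $\operatorname{td}(G)+1$ members. Moreover, let $\ell(i)$ be the labels from a dissection of least cost, and put*
$$
p(t)=\big(t^{\ell(1)},\dots,t^{\ell(n)}\big)^T .
$$
*For every $Q\in\mathcal M(G)$ and every $f$, the instance $(Q,f+p(t))$ is hard for at most $\operatorname{td}(G)$ real values of $t$.*

*Proof.* The first assertion combines Theorem 3.1 and Proposition 3.2. For the second, take $k+1$ distinct values of $t$, where $k=\operatorname{td}(G)$. By the Vandermonde determinant, the differences of the vectors $p(t)$ span the same space as the $k$ label indicators. These vectors therefore form a universal list. ∎

If $t$ is drawn uniformly from $m\ge\operatorname{td}(G)$ values, the hard case thus has probability at most $\operatorname{td}(G)/m$. No distribution on $m$ vectors has a better guarantee, because its $\operatorname{td}(G)$ most likely vectors fail together on some instance.

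The same proofs give a statement about the Lanczos method. The least number of fixed starting vectors whose span is never orthogonal to the lowest eigenspace of a matrix in $\mathcal M(G)$ is $\operatorname{td}(G)$.

The existence condition also covers any number of quadratic constraints, once the variable is given $k+1$ columns. This is the setting of quadratic matrix programming [13].

**Corollary 3.4.** *Let $L$ be universal, $\alpha>0$ and $F=[f,\alpha V]$. Let $Q,A_1,\dots,A_m\in\mathcal M(G)$ and $b_1,\dots,b_m>0$. Suppose that $M(\sigma)=Q+\sum_i\sigma_iA_i\succ0$ for some $\sigma\ge0$. Then*
$$
\min\{\operatorname{tr}Y^TQY-2\operatorname{tr}F^TY\ :\ \operatorname{tr}Y^TA_iY\le b_i,\ i=1,\dots,m\}
$$
*has no duality gap, and its unique solution is $M(\bar\sigma)^{-1}F$ for a multiplier with $M(\bar\sigma)\succ0$.*

*Proof.* Consider $-\operatorname{tr}F^TM(\sigma)^{-1}F-b^T\sigma$ on $\{\sigma\ge0:M(\sigma)\succ0\}$. On a superlevel set, $\sigma$ is bounded and $VV^T\preceq KM(\sigma)$ for a constant $K$. A singular limit of these matrices would have its kernel in $\ker V^T$, contrary to Theorem 3.1 and the fact recalled in its proof. So the maximum is attained at some $\bar\sigma$.

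The first-order conditions at $\bar\sigma$ say that $Y=M(\bar\sigma)^{-1}F$ is feasible and satisfies complementarity. This $Y$ is also the unique minimizer of the Lagrangian. ∎

## 4. Perturbation method

We now scale a universal list by a small parameter $\alpha$. Its guaranteed margin on normalized data is
$$
\mu_L(\alpha)=\inf_{Q\in\mathcal M(G),\ \|Q\|\le1,\ f\in\mathbb R^n}\ \ \max_{0\le j\le k}\ \mu(Q,f+\alpha p_j).
$$
The order of this quantity is determined by the depth alone.

**Theorem 4.1 (Conditioning).** *Let $L$ have finite depth $D$. There are constants $c_0,c_1,c_2>0$, depending only on $G$ and $L$, such that*
$$
c_1\Big(\frac\alpha r\Big)^{(D+1)/2}\le\mu_L(\alpha)\le c_2\Big(\frac\alpha r\Big)^{(D+1)/2}\qquad\text{for }0<\alpha\le c_0r .
$$

*Proof.* 1) *Lower bound.* By the definition of $\pi$, there is a constant $c>0$ such that
$$
\|y_{\pi(S)}\|\le c\,\|V^Ty\| \tag{4}
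$$
for every current set $S$ of the peeling and every $y$ supported in $S$.

Fix $(Q,f)$ with $\|Q\|\le1$, and let $\delta>\max_j\mu(Q,f+\alpha p_j)$. Put $M=Q-\lambda_1I$ and $\|y\|_M=(y^TMy)^{1/2}$, so that $\|y\|_M\le\sqrt2\|y\|$.

By Lemma 2.1(a), each column of $Z=(M+\delta I)^{-1}V$ has norm at most $2r/\alpha$. Hence $\|Z\|\le K:=2\sqrt k\,r/\alpha$. Since $Z^TMZ\preceq Z^TV$, we also have $\|M^{1/2}Z\|\le a:=\sqrt{K\|V\|}$. From $V^Ty=Z^TMy+\delta Z^Ty$ we obtain
$$
\|V^Ty\|\le a\|y\|_M+K\delta\|y\|\qquad\text{for all }y. \tag{5}
$$

Let $x$ be a unit vector with $Mx=0$. Let $R_l$ be the union of the sets current in round $l$, and let $X_l$ be the set of vertices deleted in that round. Put $s_l=\sum_{j\le l}\|x_{X_j}\|$ and $s_0=0$. Since $x_{R_l}=x-\sum_{j<l}x_{X_j}$, we have $\|x_{R_l}\|_M\le\sqrt2\,s_{l-1}$.

The sets $S$ current in round $l$ are disjoint and pairwise nonadjacent, so $\sum_S\|x_S\|_M^2=\|x_{R_l}\|_M^2$. Apply (4) and (5) to each $x_S$, and then use Minkowski's inequality:
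$$
\|x_{X_l}\|\le c\Big(\sum_S\big(a\|x_S\|_M+K\delta\|x_S\|\big)^2\Big)^{1/2}\le\sqrt2\,ca\,s_{l-1}+cK\delta .
$$
Thus $s_l\le(1+\sqrt2ca)s_{l-1}+cK\delta$. All vertices are deleted within $D$ rounds, so
$$
1\le s_D\le DcK\delta(1+\sqrt2ca)^{D-1}.
$$
Consequently
$$
\mu_L(\alpha)\ \ge\ \frac{1}{DcK\big(1+c\sqrt{2K\|V\|}\big)^{D-1}},\qquad K=\frac{2\sqrt k\,r}{\alpha}, \tag{6}
$$
which has the stated order.

2) *Upper bound.* Choose a chain $S_1\supset\dots\supset S_D$ of the peeling. Put $N_0=S_1$ and $N_l=S_l\setminus\pi(S_l)$ for $1\le l<D$. These sets are nonempty, and
$$
N_l\subseteq S_l\subseteq N_{l-1}\qquad(1\le l<D).
$$
Let $w_0=\mathbf 1_{N_0}$. By (3), choose $w_l\in\ker V^T$ with support $N_l$ for $1\le l<D$. For small $\eta>0$ define
$$
u=\sum_{l=0}^{D-1}\eta^{D-1-l}w_l .
$$
Then $V^Tu=\eta^{D-1}V^Tw_0$. If $l$ is the largest index with $i\in N_l$, then $|u_i|=\Theta(\eta^{D-1-l})$ as $\eta\to0$. In particular, $\|u\|=\Theta(1)$.

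Fix $o\in N_{D-1}$, and let $i$ and $l$ be as above. If $l=0$, join $i$ to $o$ inside $S_1$, where every entry has modulus $\Omega(\eta^{D-1})=\Omega(|u_i|)$. If $l\ge1$, join $i$ to $o$ inside the connected set $S_l\subseteq N_{l-1}$, where every entry has modulus $\Omega(\eta^{D-l})=\Omega(\eta|u_i|)$. So $u$ is $c'\eta$-connected for a constant $c'>0$ and all small $\eta$.

Now choose $\eta=C\sqrt{\alpha/r}$, with the constant $C$ so large that $\alpha\|V\|\le r(c'\eta)^2/(4n^3)$. Apply Proposition 2.2 to $u/\|u\|$ and take $f=-\alpha p_0$. For all $j$,
$$
\mu(Q,f+\alpha p_j)\le\frac{2\alpha\|V^Tu\|}{r\|u\|}=O\Big(\frac\alpha r\,\eta^{D-1}\Big)=O\Big(\Big(\frac\alpha r\Big)^{(D+1)/2}\Big).
$$
This completes the proof. ∎

Together with Proposition 3.2, this gives the whole trade-off.

**Corollary 4.2 (Length versus Conditioning).** *For each integer $d\ge1$, the shortest list with $\mu_L(\alpha)=\Omega(\alpha^{(d+1)/2})$ as $\alpha\to0$ has exactly $\operatorname{td}_d(G)+1$ members.*

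For a connected graph, a margin linear in $\alpha$ therefore requires $n+1$ perturbations, however sparse the graph is. For the lists built from labels, (6) is fully explicit, since one may take $c=1$ and $\|V\|\le\sqrt n$.

The bisection of [1] can be run on the whole list at once. Let $\sigma^*$ be the largest multiplier of the $k+1$ perturbed instances. By universality and Lemma 2.1(a), a number $\sigma\ge0$ satisfies $\sigma\ge\sigma^*$ exactly when
$$
Q+\sigma I\succ0\qquad\text{and}\qquad\max_j\|(Q+\sigma I)^{-1}(f+\alpha p_j)\|\le r .
$$
Each step needs one Cholesky factorization, and no eigenvector is computed.

## 5. Perturbation method for bounded data

So far the shape of the list has been independent of its size. If a bound on $\|Q\|$ is known, the shape may be tuned as well. Let $\tau(G)$ be the least $k$ with the following property: for every $\alpha>0$ there are vectors $p_0,\dots,p_k$ of norm at most $\alpha$ such that, for every $Q\in\mathcal M(G)$ with $\|Q\|\le1$ and every $f$, some $(Q,f+p_j)$ is not hard.

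Theorem 3.3 gives $\tau(G)\le\operatorname{td}(G)$. A lower bound now requires estimates that are uniform over all lists. Let $\beta(G)$ be the least $k$ such that $G$ has a dissection with at most $k$ rounds and with $|X(S)|\le k$ for every current set $S$. Clearly $\operatorname{td}(G)\le\beta(G)^2$.

**Theorem 5.1 (Uniform Lower Bound).** *Let $k<\beta(G)$, and let $p_0,\dots,p_k$ have norms at most $r/\big(72n^3(2n)^{2k}\big)$. Then there are $Q\in\mathcal M(G)$ with $\|Q\|=1$ and $f\in\mathbb R^n$ for which every $(Q,f+p_j)$ is hard. Hence*
$$
\sqrt{\operatorname{td}(G)}\le\beta(G)\le\tau(G)\le\operatorname{td}(G).
$$

*Proof.* For $k=0$, take $Q=-I$ and $f=-p_0$. Let $k\ge1$. By Proposition 2.2 with $f=-p_0$, it suffices to find a $\theta$-connected vector in $\ker V^T$ with $\theta=\frac13(2n)^{-k}$.

For a connected set $S$, let $X(S)\subseteq S$ index a basis of maximal volume for the rows of $V$ in $S$. If these rows all vanish, let $X(S)$ be any single vertex of $S$. By Cramer's rule, every row in $S$ is a combination of the rows in $X(S)$ with coefficients in $[-1,1]$. This is the classical maximal-volume principle (see [12]).

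Since $|X(S)|\le k<\beta(G)$, this dissection has more than $k$ rounds. Take a chain $S_1\supset\dots\supset S_{k+1}$ in it. Put $T_l=S_l\setminus S_{l+1}$ for $l\le k$, and $T_{k+1}=S_{k+1}$. For each $l\le k$ there is a vector $a_l$, supported in $X(S_l)\subseteq T_l$, with
$$
\|a_l\|_\infty\le n,\qquad y_l:=\mathbf 1_{S_{l+1}}-a_l\in\ker V^T .
$$
The $k+1$ vectors $V^T\mathbf 1_{T_l}\in\mathbb R^k$ are dependent. So $\sum_lt_l\mathbf 1_{T_l}\in\ker V^T$ for some $t\ne0$. Consider
$$
u=\sum_{l=1}^{k+1}t_l\mathbf 1_{T_l}+\sum_{l=1}^ks_ly_l\in\ker V^T,\qquad h_l=t_l+\sum_{j<l}s_j .
$$
Choose $s_1,\dots,s_k$ successively so that $|s_l|=|h_l|/(2n)$ and $s_l\big(t_{l+1}+\sum_{j<l}s_j\big)\ge0$. Then
$$
|h_{l+1}|\ge|h_l|/(2n).
$$
On $T_l$ with $l\le k$ we have $u_i=h_l-s_l(a_l)_i$, and on $T_{k+1}$ we have $u_i=h_{k+1}$. Therefore
$$
\tfrac12|h_l|\le|u_i|\le\tfrac32|h_l|\qquad(i\in T_l).
$$
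At the first index with $t_l\ne0$ we have $h_l=t_l$, so $u\ne0$.

Fix $o\in S_{k+1}$. A vertex $i\in T_l$ is joined to $o$ inside $S_l$, and every $j\in S_l$ satisfies
$$
|u_j|\ge\tfrac12(2n)^{-k}|h_l|\ge\tfrac13(2n)^{-k}|u_i|.
$$
So $u$ is $\theta$-connected. ∎

Tuning can really shorten a list. A direction used on a separator can be used again, at a much smaller scale, in every component that is not adjacent to its vertex.

**Theorem 5.2 (Reuse of Directions).** *Let $X$ be a nonempty vertex set. For each component $C$ of $G-X$, let $\partial C\subseteq X$ be its set of neighbours. Then*
$$
\tau(G)\le\max\Big\{|X|,\ \max_C\big(|\partial C|+\tau(G[C])\big)\Big\}.
$$

*Proof.* 1) *Reformulation.* Call $V\in[-1,1]^{n\times k}$ *$K$-safe* if the conditions
$$
M\in\mathcal M(G),\qquad 0\preceq M\preceq I,\qquad V=MZ,\qquad\|Z\|\le K \tag{7}
$$
force $M$ to be nonsingular. We claim that $\tau(G)\le k$ if and only if a $K$-safe matrix with $k$ columns exists for every $K>0$.

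Given $\alpha$, take a $K$-safe matrix with $K=4r\sqrt{nk}/\alpha$. Form a list from $0$ and its columns multiplied by $\alpha/\sqrt n$. If all perturbed instances were hard, Lemma 2.1(b) would give (7) for the singular matrix $M=(Q-\lambda_1I)/2$.

Conversely, given $K$, take a successful list for $\alpha=r/(2K)$ and divide its difference matrix by $2\alpha$. If (7) held with $M$ singular, the list would fail on $(M-I,-p_0)$ by Lemma 2.1(b). This proves the claim.

2) *Construction.* Let $k$ be the right side of the asserted inequality, and fix $K$. Put
$$
\varepsilon=\frac1{2\sqrt{nk}\,(1+2nK)},\qquad K'=\frac{K+2K^2}{\varepsilon}.
$$
Name $|X|$ of the $k$ columns by the vertices of $X$. Let $E\in\mathbb R^{n\times k}$ have the unit vector $e_x$ in column $x$ for each $x\in X$, and zeros elsewhere.

For each component $C$, let $J_C$ be the set of columns outside $\partial C$. Since $|J_C|\ge\tau(G[C])$, there is a $K'$-safe matrix $W_C$ for $G[C]$ with columns indexed by $J_C$. Let $\Phi$ have the blocks $W_C$ in positions $(C,J_C)$ and zeros elsewhere. Then $\|\Phi\|\le\sqrt{nk}$, and $V=E+\varepsilon\Phi$ has entries in $[-1,1]$. We show that $V$ is $K$-safe.

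3) *Verification.* Assume (7). Fix $C$, and write $N=\partial C$ and $J=J_C$. We first show that
$$
M_{CN}=M_{CC}R_C\qquad\text{for some }R_C\text{ with }\|R_C\|\le2K. \tag{8}
$$
This is vacuous if $N$ is empty. Otherwise let $V'$ and $Z'$ consist of the columns $N$ of $V$ and $Z$. The rows $N$ of $V'$ form an identity matrix, and $M\succeq M^2$. Hence
$$
V'^TZ'=Z'^TMZ'\succeq Z'^TM^2Z'=V'^TV'\succeq I .
$$
The matrix $V'^TZ'$ differs from $Z_{NN}$ by at most $\varepsilon\sqrt{nk}\,K\le\frac12$ in norm. So $Z_{NN}$ is invertible and $\|Z_{NN}^{-1}\|\le2$. The block $(C,N)$ of $V=MZ$ reads
$$
0=M_{CC}Z_{CN}+M_{CN}Z_{NN},
$$
which gives (8) with $R_C=-Z_{CN}Z_{NN}^{-1}$.

By (8), the block $(C,J)$ reads
$$
\varepsilon W_C=M_{CC}\,(Z_{CJ}+R_CZ_{NJ}).
$$
The last factor has norm at most $K+2K^2$. Since $W_C$ is $K'$-safe, $M_{CC}$ is nonsingular.

Finally, let $Mu=0$. By (8), $u_C=-R_Cu_{\partial C}$ for every $C$, so $\|u\|\le(1+2nK)\|u_X\|$. Also $V^Tu=Z^TMu=0$, so $\|u_X\|=\|E^Tu\|\le\varepsilon\sqrt{nk}\,\|u\|$. Together these give $\|u\|\le\frac12\|u\|$. Hence $M$ is nonsingular. ∎

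**Corollary 5.3 (Sharpness).** *Complete graphs satisfy $\tau=\operatorname{td}=n$. For every $k$ there is a graph $G_k$ with $\tau(G_k)\le k$ and $\operatorname{td}(G_k)\ge k(k+1)/2$.*

*Proof.* In a complete graph every nonzero vector is $1$-connected. A list of at most $n$ vectors has $\ker V^T\ne\{0\}$. By Proposition 2.2, it fails if its members have norms at most $r/(8n^3)$. Hence $n\le\tau\le\operatorname{td}\le n$.

Let $G_1$ be a single vertex. To form $G_k$, start from a clique $X$ of size $k$, and join each $x\in X$ to all vertices of its own copy of $G_{k-1}$. Theorem 5.2 gives $\tau(G_k)\le k$ by induction.

In a rooted forest realizing $\operatorname{td}(G_k)$, the clique lies on one root-to-leaf path. Let $x$ be its lowest vertex. The copy attached to $x$ contains $\operatorname{td}(G_{k-1})$ pairwise comparable vertices. Each is comparable with $x$, and hence with all of $X$. Therefore $\operatorname{td}(G_k)\ge k+\operatorname{td}(G_{k-1})$. ∎

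## 6. Examples

Let $\Pi_n$ be the path on $n$ vertices, so that $\mathcal M(\Pi_n)$ consists of the symmetric tridiagonal matrices.

### 6.1 Small-size examples

**Example 1.** On $\Pi_3$, take $L=(0,\ e_2,\ e_1+e_3)$. Peeling deletes vertex 2 and then vertices 1 and 3. So $L$ is universal with $D=2$, and $\mu_L(\alpha)=\Theta(\alpha^{3/2})$. The list $(0,e_1,e_2,e_3)$ has margin $\Theta(\alpha)$.

A generic list of three vectors is not universal, because $\ker V^T$ contains a vector with no zero entry. For the same reason, a generic list on any connected graph needs $n+1$ members.

**Example 2.** On $\Pi_4$, a universal list needs four vectors. Theorem 5.2 with $X=\{2,3\}$ shows that the three vectors
$$
0,\qquad\alpha(e_2+\varepsilon e_4),\qquad\alpha(e_3+\varepsilon e_1)
$$
suffice for $\|Q\|\le1$ when $\varepsilon>0$ is small enough relative to $\alpha/r$. They fail for some $Q$ of larger norm, since all three are orthogonal to $(1,-\varepsilon,-\varepsilon,1)^T$.

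### 6.2 Large-size examples

Deleting $m$ vertices from $\Pi_n$ leaves $m+1$ possibly empty paths. Their sizes $n_i$ satisfy $\sum_i(n_i+1)=n+1$, and they can be made to differ by at most one. Following the longest piece gives a lower bound on the cost, and cutting evenly attains it. Thus
$$
\operatorname{td}_d(\Pi_n)=\min\Big\{\sum_{l=1}^dm_l\ :\ m_l\in\mathbb Z_{\ge0},\ \prod_{l=1}^d(m_l+1)\ge n+1\Big\},
$$
and $\operatorname{td}(\Pi_n)=\lceil\log_2(n+1)\rceil$. For $n=5000$, the largest dimension tested in [1], Corollary 4.2 gives the following exact values. No list of 13 vectors is universal.

| Order of the margin | $\alpha$ | $\alpha^{3/2}$ | $\alpha^{2}$ | $\alpha^{5/2}$ | $\alpha^{3}$ | $\alpha^{4}$ | $\alpha^{13/2}$ |
|---|---|---|---|---|---|---|---|
| Shortest list | 5001 | 141 | 50 | 31 | 24 | 18 | 14 |

For bounded tridiagonal data the order of growth is different:
$$
(1-o(1))\frac{\log n}{\log\log n}\le\tau(\Pi_n)\le(2+o(1))\frac{\log n}{\log\log n}.
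$$
For the lower bound, following the longest piece gives $n+1\le(\beta+1)^\beta$ with $\beta=\beta(\Pi_n)$, and Theorem 5.1 applies.

For the upper bound, we show by induction on $j$ that $n+1\le j!$ implies $\tau(\Pi_n)\le2j$. Delete at most $j-1$ vertices so that every remaining piece has $n_i+1\le(j-1)!$. For $j=2$ nothing remains. Each piece has at most two neighbours, so Theorem 5.2 completes the induction. The least $j$ with $j!\ge n+1$ is $(1+o(1))\log n/\log\log n$.

For planar sparsity graphs, repeated use of the separator theorem [14] gives $\operatorname{td}(G)=O(\sqrt n)$. Hence $O(\sqrt n)$ fixed perturbations serve all data with such a pattern, whereas dense problems need $n+1$.

## 7. Concluding remarks

The eigenvector in the perturbation method of [1] can be replaced by a list computed once from the sparsity pattern. The least length of such a list is $\operatorname{td}(G)+1$, and the numbers $\operatorname{td}_d(G)$ give the exact price of better conditioning. Any dissection yields a valid list, so an optimal one need not be found.

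These results count perturbations and measure margins. They do not assert a running time below that of randomized methods, and the lists of Theorem 5.2 use widely separated scales that are unsuited to floating-point work. The value of $\tau(G)$ for a general graph remains open, as does its leading constant for paths.
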